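# TRUST REGION LEVENBERG-MARQUARDT METHODS FOR ILL-POSED PROBLEMS: THE THRESHOLD BETWEEN DIVERGENCE AND OPTIMAL ORDER

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We show that the classical trust region Levenberg-Marquardt method can diverge for ill-posed problems, even for exact data and under the strong Scherzer condition. For a family of acceptance tests we determine the exponent at which this failure ends. Above the threshold, every choice of damping parameters that passes the test and a noise safeguard gives order optimal accuracy for source exponents $0<\nu\le 1/2$. This holds under the strong Scherzer condition, for small initial errors and steps, and with stopping by the discrepancy principle.

**1. Introduction.** The Levenberg-Marquardt method [**13**] is a standard tool for nonlinear least squares problems. In its trust region form, as implemented by Moré [**14**], each step minimizes the linearized residual over a ball. The radius of the ball is adjusted by comparing the actual and the predicted decrease of the residual. The method is routinely applied to inverse problems, although its convergence theory does not cover ill-posed ones.

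For this reason Hanke [**3**] replaced the trust region by the requirement that the linearized residual be a fixed fraction of the current one. In [**4**] he proved that the resulting *regularizing Levenberg-Marquardt scheme* is of optimal order under the strong Scherzer condition and a small source element. Jin [**10**] extended this result to other inner solvers. Optimal order is also known when the damping parameters decay at most geometrically [**6, 8, 9**]. Bellavia, Morini and Riccietti [**1**] steer the radius so that the linearized residual stays above a fixed fraction of the current one, and Leitão, Margotti and Svaiter [**12**] let this fraction vary in an interval. Both papers prove convergence. Wang and Yuan [**16**] study the standard trust region method under additional hypotheses.

Two questions are behind this line of work. Does the classical method really fail under the assumptions of [**4**], or is it merely hard to analyze? And what must a Levenberg-Marquardt method check in order to be accurate, however its parameters are chosen?

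We answer both questions. Let $r$ be the current residual, $p$ the residual that the linearization predicts for a trial step, and $\ell$ the Taylor remainder observed at the trial point. Consider the acceptance test
$$\|\ell\|\le\theta\,\|p\|^a\|r\|^{1-a},$$
together with a safeguard that keeps $\|p\|$ above the noise level. Under the strong Scherzer condition we find three regimes.

* With the classical ratio test, with $a<1$, or with $a=1$ and $\theta>1$, the trust region method can diverge for exact data. It does so for arbitrarily small quadratic perturbations of any injective linear operator whose range is neither closed nor dense.
* With $a=1$ and $\theta<1$, and a sufficiently strict safeguard, every choice of parameters is regularizing and of optimal order for source exponents $\nu<1/2$. Optimal order can fail for $\nu=1/2$.
* With $a>1$, every choice of parameters is of optimal order for $0<\nu\le1/2$.

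The positive results are local: the initial error and the step lengths have to be small. They concern iterations that reach the discrepancy level, as the usual update rules do. They restrict neither the decay of the parameters nor the quotient $\|p\|/\|r\|$, and they contain the theorem of [**4**]. Precise statements are at the end of Section 2.

Section 3 shows that accepted steps reduce the error. Section 4 contains the main estimate, which says that the linearization errors affect the source element only through their *squares*. This replaces the spectral filter estimates of [**4**]. The rates are derived in Section 5, and the counterexamples are in Section 6.

Several ingredients are borrowed. The monotonicity argument is modeled on [**3**], and the case $a=1$ resembles the relative error criterion of Solodov and Svaiter [**15**] for proximal point methods. Jin [**11**] follows the source element by the polarization identity for Landweber-type methods. Our error bound is an approximate source condition in the sense of Hofmann [**7**]. That a regularizing method needs shrinking radii is a guiding idea in [**1**].

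**2. Setting of the problem.** Let $F:\mathcal D(F)\subset\mathcal X\to\mathcal Y$ be a Fréchet differentiable operator between real Hilbert spaces. Let $F(x^\dagger)=y$, and let the data satisfy $\|y^\delta-y\|\le\delta$. The *strong Scherzer condition* [**5**] holds on a convex set $\mathcal B\subset\mathcal D(F)$ if for all $x,\tilde x\in\mathcal B$ there is a bounded operator $R(x,\tilde x)$ on $\mathcal Y$ with
$$F'(x)=R(x,\tilde x)F'(\tilde x),\qquad \|R(x,\tilde x)-I\|\le C_R\|x-\tilde x\|. \tag{2.1}$$
Integration along the segment from $\tilde x$ to $x$ gives
$$\|F(x)-F(\tilde x)-F'(\tilde x)(x-\tilde x)\|\le\tfrac12C_R\|x-\tilde x\|\,\|F'(\tilde x)(x-\tilde x)\|. \tag{2.2}$$
For an iterate $x_n$ we write
$$e_n=x_n-x^\dagger,\qquad r_n=F(x_n)-y^\delta,\qquad T_n=F'(x_n),\qquad T=F'(x^\dagger).$$

A *Levenberg-Marquardt step* at $x_n$ is a solution $s$ of
$$T_n^*(r_n+T_ns)+\alpha s=0 \tag{2.3}$$
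for some $\alpha\ge0$. Such a step solves
$$\text{minimize }\ \|r_n+T_ns\|\quad\text{subject to}\quad\|s\|\le\Delta \tag{2.4}$$
with $\Delta=\|s\|$. Conversely, every solution of (2.4) satisfies (2.3) with $\alpha(\Delta-\|s\|)=0$. The predicted residual and the Taylor remainder of the step are
$$p=r_n+T_ns,\qquad \ell=F(x_n+s)-F(x_n)-T_ns, \tag{2.5}$$
so the residual at $x_n+s$ is $p+\ell$. Both are available once $F(x_n+s)$ has been computed.

A *trust region method* solves (2.4) and submits the trial step to a test. A step that passes is accepted, and if it has length $\Delta$ the radius is not reduced. In [**14**] the radius is then doubled. The classical test is
$$\frac{\|r_n\|^2-\|p+\ell\|^2}{\|r_n\|^2-\|p\|^2}\ge\chi \tag{2.6}$$
with a fixed $\chi\in(0,1)$. We also consider
$$\|\ell\|\le\theta\,\|p\|^a\|r_n\|^{1-a} \tag{2.7}$$
with $a\ge0$ and $\theta>0$. For linear problems both tests are void, so noisy data call for a safeguard. We fix $\tau>\sigma>1$ and require
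$$\|p\|\ge\sigma\delta. \tag{2.8}$$
The iteration is stopped by the discrepancy principle, at the first index $N$ with
$$\|r_N\|\le\tau\delta. \tag{2.9}$$

We begin with the negative result.

**Theorem 2.1.** *Let $A:\mathcal X\to\mathcal Y$ be linear and injective, with $\|A\|\le1$ and with a range that is neither closed nor dense. Let $0\le a<1$, or let $a=1$ and $\theta>1$. For every sufficiently small $\varepsilon>0$ there is $f\in\mathcal Y$ with $\|f\|=\varepsilon$ such that*
$$F(x)=Ax+\tfrac12\|Ax\|^2f$$
*satisfies* (2.1) *on $\{\|Ax\|<1\}$ with $C_R=2\varepsilon$, and has the following property.*

*Let $\|x_0\|,\|x^\dagger\|\le1/8$. Run a trust region method with exact data, any initial radius $\Delta_0>0$, and the test* (2.6), (2.7), *or both. Unless some iterate equals $x^\dagger$:*

(i) *$F(x_n)\to y$, but the iterates do not converge.*

(ii) *If the radius is doubled after accepted steps, then $\|x_n\|\to\infty$.*

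(iii) *With* (2.8) *and* (2.9) *added, the method returns $x_n$ for $y^\delta=y$ and $\delta=\|r_n\|/\tau$. Hence it is not a regularization method.*

*No iterate equals $x^\dagger$ if $e_0\notin\mathcal R(A^*)$, or if the radius is doubled and $\Delta_0>\|e_0\|>0$.*

In case (ii) the iterates keep a positive distance from $x^\dagger$, so no stopping rule can help. Example 6.2 below shows that the classical method also fails for a standard deblurring model.

For the positive results let $\delta>0$. Fix $\bar\Delta\ge\|e_0\|$, assume (2.1) on the closed ball of radius $2\bar\Delta$ about $x^\dagger$, and put
$$\eta=2C_R\bar\Delta.$$
We call an iteration $x_{n+1}=x_n+s_n$ *admissible* if each $s_n$ is a Levenberg-Marquardt step of length at most $\bar\Delta$ that satisfies (2.7) and (2.8), and if it is continued until (2.9) holds. The parameters $\alpha_n$ are otherwise arbitrary and may depend on the data.

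We measure the smoothness of $e_0$ by
$$K(\delta)=\inf_{w\in\mathcal Y}\big(\|e_0-T^*w\|^2+\delta\|w\|\big).$$
If $e_0\perp\mathcal N(T)$, as is the case for the $x_0$-minimum-norm solution, then $K(\delta)\to0$ as $\delta\to0$. The source condition
$$e_0=(T^*T)^\nu w_0,\qquad 0<\nu\le1/2, \tag{2.10}$$
implies
$$K(\delta)\le2\|w_0\|^{2/(2\nu+1)}\delta^{4\nu/(2\nu+1)}. \tag{2.11}$$
To see this, split $e_0$ at the point $t^2$ of the spectrum of $T^*T$. This gives $e_0=d+T^*w$ with $\|d\|\le t^{2\nu}\|w_0\|$ and $\|w\|\le t^{2\nu-1}\|w_0\|$. Now take $t^{2\nu+1}=\delta/\|w_0\|$. A method is of *optimal order*, cf. [**2**], if (2.10) implies
$$\|e_N\|\le C\|w_0\|^{1/(2\nu+1)}\delta^{2\nu/(2\nu+1)}. \tag{2.12}$$

**Theorem 2.2.** *Let $a>1$ and $\theta>0$. There are $\eta_0,C>0$, depending only on $a,\theta,\sigma,\tau$, such that the following holds for $\eta\le\eta_0$. An admissible iteration stops whenever its parameters $\alpha_n$ are bounded, and every admissible iteration that stops satisfies*
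$$\|e_N\|^2\le C\,K(\delta).$$
*In particular,* (2.10) *implies* (2.12) *for all $0<\nu\le1/2$.*

**Theorem 2.3.** *Let $a=1$ and $0<\theta<1-1/\sigma$.*

(i) *There is $\eta_0>0$, depending only on $\theta,\sigma,\tau$, such that the following holds for $\eta\le\eta_0$. An admissible iteration stops whenever its parameters are bounded. If $e_0\perp\mathcal N(T)$, then $\|e_N\|\to0$ as $\delta\to0$, uniformly over the data and over all admissible iterations that stop. For $\nu<1/2$, condition* (2.10) *implies* (2.12) *with $C$ depending only on $\theta,\sigma,\tau,\nu$.*

(ii) *There are problems with arbitrarily small $\eta$ that satisfy* (2.10) *with $\nu=1/2$, and admissible iterations for them, such that $\|e_N\|/\sqrt\delta\to\infty$ along a sequence $\delta\to0$.*

The range $1-1/\sigma\le\theta\le1$ for $a=1$ is not decided here. Any $\theta<1$ is covered by taking $\sigma$ large.

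The classical algorithm is thus repaired by exchanging its test and adding the safeguard.

**Corollary 2.4.** *Let $a$ and $\theta$ be as in Theorem* 2.2 *or* 2.3. *Consider the trust region method that starts with $\Delta_0=(1-1/\tau)\|r_0\|/\|T_0\|$ and accepts a trial step $s$ if and only if* (2.7) *and* (2.8) *hold. Let the next radius be $2\|s\|$ after an acceptance and $\|s\|/2$ after a rejection. Assume* (2.1) *on the closed ball of radius $4\|e_0\|$ about $x^\dagger$, and let $4C_R\|e_0\|\le\eta_0$. Then the method is admissible and stops after $O(\log^2\delta)$ trial steps as $\delta\to0$. Hence Theorem* 2.2, *respectively Theorem* 2.3 (i), *applies to it.*

**3. Some auxiliary results.** In Sections 3 to 5 we assume that $a$ and $\theta$ are as in Theorem 2.2 or 2.3, and that $\eta\le\eta_0\le1/2$. The number $\eta_0$ will be reduced finitely many times. It depends only on $a,\theta,\sigma,\tau$, and so do the constants $C$ unless we say otherwise.

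By (2.3), every Levenberg-Marquardt step satisfies
$$\|r_n\|^2=\|p\|^2+\|T_ns\|^2+2\alpha\|s\|^2. \tag{3.1}$$
Hence, if $x_n$ and $x_n+s$ lie in $\mathcal B$, (2.2) gives
$$\|\ell\|\le\tfrac12C_R\|s\|\,\|r_n\|. \tag{3.2}$$
If $C_R\|x-\tilde x\|\le1$, it also gives
$$\tfrac12\|F'(\tilde x)(x-\tilde x)\|\le\|F(x)-F(\tilde x)\|\le2\|F'(\tilde x)(x-\tilde x)\|. \tag{3.3}$$

**Lemma 3.1.** *Let $x_n\in\mathcal B$, $C_R\|e_n\|\le\eta$ and $\|r_n\|>\delta\ge0$. For any Levenberg-Marquardt step $s$, with $t=\min\{1,\|s\|/\|e_n\|\}$,*
$$\|p\|\le\Big(1-t\Big(1-\frac{\delta}{\|r_n\|}-2\eta\Big)\Big)\|r_n\|.$$

*Proof.* By (3.3) we have $\|T_ne_n\|\le4\|r_n\|$. Thus (2.2) yields $\|r_n-T_ne_n\|\le\delta+2\eta\|r_n\|$. The vector $-te_n$ is feasible in (2.4) with $\Delta=\|s\|$, so
$$\|p\|\le(1-t)\|r_n\|+t\|r_n-T_ne_n\|.\qquad\square$$

Steps with a large predicted residual always pass the test.

**Lemma 3.2.** *Let $\rho=\sigma/\tau$, $\|e_n\|\le\|e_0\|$ and $\|r_n\|>\tau\delta$. Every Levenberg-Marquardt step with $\|p\|\ge\rho\|r_n\|$ satisfies $\|s\|<\|e_n\|$,* (2.7) *and* (2.8).

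*Proof.* If $\|s\|\ge\|e_n\|$, Lemma 3.1 gives $\|p\|\le(1/\tau+2\eta)\|r_n\|<\rho\|r_n\|$ for small $\eta_0$. So $\|s\|<\|e_n\|$. By (3.2), $\|\ell\|\le\eta\|r_n\|\le\theta\rho^a\|r_n\|$ for small $\eta_0$, which implies (2.7). Finally, $\|p\|>\rho\tau\delta=\sigma\delta$. $\square$

Now consider an admissible iteration. Write $p_n,\ell_n$ for the quantities (2.5) of the step $s_n$, and put
$$E_n=\|e_n\|^2,\qquad \theta_n=\frac{\|\ell_n\|}{\|p_n\|},\qquad q_n=\frac{\|p_n\|}{\|r_n\|},\qquad u_n=R(x_n,x^\dagger)^*p_n.$$
By (2.7) and (3.2),
$$\theta_n\le\theta q_n^{a-1},\qquad \theta_nq_n\le\tfrac12C_R\|s_n\|. \tag{3.4}$$
Therefore $\theta_n^a\le\theta(\theta_nq_n)^{a-1}$, and hence
$$\theta_n\le\theta^{1/a}\big(C_R\|s_n\|\big)^{1-1/a}. \tag{3.5}$$

**Proposition 3.3.** *There is $\gamma\in(0,1)$, depending only on $a,\theta,\sigma$, such that every step of an admissible iteration has the following properties. Its parameter $\alpha_n$ is positive, and $e_{n+1}=e_n-T^*v_n$ with $v_n=u_n/\alpha_n$. The vector $z_n=u_n-Te_{n+1}$ satisfies*
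$$\|z_n\|\le\gamma\|u_n\|,\qquad \|z_n\|\le\delta+\omega_n\|u_n\|,\qquad\text{where }\ \omega_n=2\theta_n+6C_R\|e_n\|. \tag{3.6}$$
*Moreover,*
$$E_n-E_{n+1}\ge\|s_n\|^2+2(1-\gamma)\|u_n\|\,\|v_n\|, \tag{3.7}$$
*as well as $\theta_n\le1$, $\|u_n\|\ge\|p_n\|/2$ and $\|r_{n+1}\|<\|r_n\|$.*

*Proof.* We use induction and assume $\|e_n\|\le\|e_0\|$. Then $\|e_{n+1}\|\le2\bar\Delta$, so $x_{n+1}\in\mathcal B$, and (3.4), (3.5) are valid. Also $\|u_n\|\ge(1-\eta)\|p_n\|\ge\|p_n\|/2$.

Let $\bar\theta=\theta$ if $a=1$, and $\bar\theta=(1-1/\sigma)/2$ if $a>1$. Then $\bar\theta+1/\sigma<1$, and (3.5) gives $\theta_n\le\bar\theta$ for small $\eta_0$. Consequently
$$\|F(x_{n+1})-y\|\le\|p_n\|+\|\ell_n\|+\delta\le2\|p_n\|,$$
and $\|Te_{n+1}\|\le4\|p_n\|$ by (3.3). Since $p_n=r_{n+1}-\ell_n$,
$$z_n=(u_n-p_n)-\ell_n+(y-y^\delta)+\big(F(x_{n+1})-y-Te_{n+1}\big).$$
From (2.1) and (2.2) we get
$$\|z_n\|\le\delta+\big(\theta_n+C_R\|e_n\|+2C_R\|e_{n+1}\|\big)\|p_n\|. \tag{3.8}$$
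The right-hand side is at most $(1/\sigma+\bar\theta+3\eta)\|u_n\|/(1-\eta)$. For small $\eta_0$ this proves the first inequality in (3.6), with $\gamma=(1+\bar\theta+1/\sigma)/2$. It follows that
$$\langle T^*u_n,e_{n+1}\rangle=\langle u_n,u_n-z_n\rangle\ge(1-\gamma)\|u_n\|^2>0.$$
Equation (2.3) reads $\alpha_ns_n=-T^*u_n$. Hence $\alpha_n>0$ and $s_n=-T^*v_n\ne0$. Now (3.7) follows from $E_n-E_{n+1}=\|s_n\|^2-2\langle s_n,e_{n+1}\rangle$.

In particular $\|e_{n+1}\|\le\|e_n\|$, which closes the induction and turns (3.8) into the second inequality in (3.6). We also have $t=\|s_n\|/\|e_n\|\in(0,1]$. Lemma 3.1 and (3.2) then give
$$\|r_{n+1}\|\le\|p_n\|+\|\ell_n\|\le\big(1-t(1-1/\tau-3\eta)\big)\|r_n\|<\|r_n\|.\qquad\square$$

Since $\|u_n\|\ge\delta/2$, summing (3.7) shows that $\sum_n1/\alpha_n$ is finite. An admissible iteration with bounded parameters must therefore stop.

Lemma 3.2 and Proposition 3.3 also show that the scheme of [**3, 4**], for which $\|p_n\|=\rho\|r_n\|$ with $1/\tau<\rho<1$, is admissible with $\sigma=\rho\tau$, $a=2$ and $\bar\Delta=\|e_0\|$.

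**4. Analysis of the source elements.** All steps lie in $\mathcal R(T^*)$, so a decomposition $e_m=d+T^*w$ is inherited by the later iterates with the same $d$. The next lemma controls the growth of $w$. Put
$$\mu_k=1-E_{k+1}/E_k\in[0,1].$$

**Lemma 4.1.** *Let $0\le m\le n\le N$ and $e_m=d+T^*w$. Define $\lambda_k=w-\sum_{j=m}^{k-1}v_j$, so that $e_k=d+T^*\lambda_k$. If $\|p_k\|\ge\beta\ge\delta$ for $m\le k<n$, then*
$$\|\lambda_n\|\le C\Big(\Gamma\|w\|+\frac{\|d\|^2}{\beta}\Big),\qquad \Gamma=\exp\Big((1-\gamma)^{-3}\sum_{k=m}^{n-1}\mu_k\omega_k^2\Big). \tag{4.1}$$

*Proof.* Write $L_k=\|\lambda_k\|$ and $h_k=\|v_k\|$. We have $\lambda_k=\lambda_{k+1}+v_k$, $v_k=h_ku_k/\|u_k\|$, and
$$\langle u_k,\lambda_{k+1}\rangle=\langle e_{k+1},e_{k+1}-d\rangle+\langle z_k,\lambda_{k+1}\rangle.$$
Therefore
$$L_{k+1}^2-L_k^2\le\frac{2h_k}{\|u_k\|}\Big(\|z_k\|L_{k+1}-\langle e_{k+1},e_{k+1}-d\rangle\Big)-h_k^2. \tag{4.2}$$

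We first derive a crude bound that holds for every step. Insert $\|z_k\|\le\gamma\|u_k\|$, $\|u_k\|\ge\beta/2$ and $\langle e_{k+1},e_{k+1}-d\rangle\ge-\|d\|^2/4$. The right-hand side of (4.2) is then at most $2h_kB-h_k^2\le B^2$, where $B=\gamma L_{k+1}+\|d\|^2/(2\beta)$. Thus $L_{k+1}\le L_k+B$, that is,
$$L_{k+1}\le\frac1{1-\gamma}\Big(L_k+\frac{\|d\|^2}{2\beta}\Big). \tag{4.3}$$

Call an index $k$ *regular* if $E_k\ge16\|d\|^2+4\delta L_k$. Suppose that $k+1$ is regular. Then
$$\langle e_{k+1},e_{k+1}-d\rangle\ge\tfrac34E_{k+1},\qquad \delta L_{k+1}\le\tfrac14E_{k+1}.$$
By the first inequality, the term with $d$ can be dropped from (4.3), so $L_{k+1}\le L_k/(1-\gamma)$. Inserting both inequalities and the second bound of (3.6) into (4.2), we get
$$L_{k+1}^2-L_k^2\le2h_k(\omega_kL_{k+1}-b)-h_k^2,\qquad b=\frac{E_{k+1}}{2\|u_k\|}. \tag{4.4}$$

If $\mu_k>1/2$, we discard $b$ and bound the right-hand side of (4.4) by $\omega_k^2L_{k+1}^2\le2\mu_k\omega_k^2L_{k+1}^2$. If $\mu_k\le1/2$, then $E_k\le2E_{k+1}$, and (3.7) gives
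$$h_k\le\frac{\mu_kE_k}{2(1-\gamma)\|u_k\|}\le\frac{2\mu_kb}{1-\gamma}.$$
The right-hand side of (4.4) is then at most
$$\frac{4\mu_k}{1-\gamma}\,b\,(\omega_kL_{k+1}-b)_+\le\frac{\mu_k\omega_k^2}{1-\gamma}L_{k+1}^2.$$
In both cases, using $L_{k+1}\le L_k/(1-\gamma)$, we arrive at
$$L_{k+1}^2\le\big(1+2(1-\gamma)^{-3}\mu_k\omega_k^2\big)L_k^2. \tag{4.5}$$

If all indices $m<k\le n$ are regular, (4.5) gives $L_n\le\Gamma\|w\|$. Otherwise let $j$ be the first one that is not. Then $L_{j-1}\le\Gamma\|w\|$, and by (4.3) the bound (4.1) holds for $L_j$. For the remaining steps we sum (3.7) and obtain
$$L_n-L_j\le\sum_{k=j}^{n-1}h_k\le\frac{E_j}{(1-\gamma)\beta}\le\frac1{1-\gamma}\Big(\frac{16\|d\|^2}{\beta}+4L_j\Big).$$
This proves (4.1). $\square$

**5. Proof of the error estimates.** By (2.9) and (3.3), $\|Te_N\|\le2(\tau+1)\delta$. If $e_N=d+T^*\lambda$, then $E_N=\langle d,e_N\rangle+\langle\lambda,Te_N\rangle$, and hence
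$$E_N\le\|d\|^2+4(\tau+1)\,\delta\|\lambda\|. \tag{5.1}$$

*Proof of Theorem* 2.2. Termination was shown in Section 3. Let $\kappa=1-1/a\in(0,1)$. By (3.5) and $\|s_k\|\le\|e_k\|$, we have $\omega_k\le C(C_R\|e_k\|)^\kappa$. Since the sequence $E_k$ decreases,
$$\sum_{k<N}\mu_kE_k^\kappa=\sum_{k<N}E_k^{\kappa-1}(E_k-E_{k+1})\le\int_0^{E_0}t^{\kappa-1}\,\mathrm dt=\frac{E_0^\kappa}{\kappa}.$$
Thus $\sum_k\mu_k\omega_k^2\le C\eta^{2\kappa}$, and $\Gamma\le C$ in (4.1).

Take any $w\in\mathcal Y$ and put $d=e_0-T^*w$. Lemma 4.1 with $m=0$, $n=N$ and $\beta=\delta$, followed by (5.1), gives $E_N\le C(\|d\|^2+\delta\|w\|)$. Taking the infimum over $w$ proves the first estimate, and (2.11) gives (2.12). $\square$

*Proof of Theorem* 2.3 (i). For $a=1$ we have no uniform bound for $\Gamma$, so we apply Lemma 4.1 on blocks of steps.

Fix $Q>1$ and let $\beta_j=Q^j\delta$ for $j\ge0$. Let $n_j$ be the first index $k<N$ with $\|p_k\|<\beta_j$, and let $n_j=N$ if there is none. Then $N=n_0\ge n_1\ge\cdots$, and $n_j=0$ for large $j$.

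Consider a nonempty block $m=n_{j+1}\le k<n_j$. Throughout the block $\|p_k\|\ge\beta_j$. Its first step satisfies $\mu_m\omega_m^2\le25$. For the other steps, the monotonicity of the residuals gives
$$\|r_k\|\le\|r_{m+1}\|\le2\|p_m\|<2Q\beta_j.$$
Hence $q_k\ge1/(2Q)$, and $\theta_k\le QC_R\|s_k\|$ by (3.4). With (3.7) this yields
$$\mu_k\omega_k^2\le8\theta_k^2+72C_R^2\mu_kE_k\le80Q^2C_R^2(E_k-E_{k+1}).$$
The factor $\Gamma$ of the $j$th block is therefore at most $Ce^{g_j}$, where $g_j\ge0$ and $\sum_jg_j\le CQ^2$. These constants do not depend on $Q$.

Put $V_j=\sum_{k<n_j}v_k$. For any $w\in\mathcal Y$ and $d=e_0-T^*w$ we have $e_{n_{j+1}}=d+T^*(w-V_{j+1})$. Lemma 4.1 gives
$$\|w-V_j\|\le C\Big(e^{g_j}\big(\|w\|+\|V_{j+1}\|\big)+\frac{\|d\|^2}{\beta_j}\Big).$$
Taking the infimum over $w$, we find
$$\|V_j\|\le C_1e^{g_j}\Big(\|V_{j+1}\|+\frac{K(\beta_j)}{\beta_j}\Big),$$
with $C_1\ge1$ independent of $Q$. Since $V_j=0$ for large $j$, this recursion bounds $V_0$. Applying (5.1) with $\lambda=w-V_0$ and taking the infimum once more, we obtain
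$$E_N\le C\big(K(\delta)+\delta\|V_0\|\big)\le C_Q\sum_{j=0}^\infty\Big(\frac{C_1}{Q}\Big)^jK(Q^j\delta), \tag{5.2}$$
where $C_Q$ depends on $Q$ as well.

Let $e_0\perp\mathcal N(T)$ and take $Q=2C_1$. Since $K\le E_0$, the right-hand side of (5.2) tends to zero with $\delta$ by dominated convergence. If (2.10) holds with $\nu<1/2$, choose $Q$ such that $Q^{1-4\nu/(2\nu+1)}=2C_1$. Inserting (2.11) into (5.2) then gives (2.12). $\square$

*Proof of Corollary* 2.4. We may assume $\|r_0\|>\tau\delta$. Then (3.3) gives
$$(1-1/\tau)\|r_0\|\le\|F(x_0)-y\|\le2\|T_0\|\,\|e_0\|,$$
so $\Delta_0\le2\|e_0\|$. By (3.7), accepted steps have length at most $\|e_0\|$. By induction, all radii are at most $\bar\Delta=2\|e_0\|$, and the iteration is admissible. Accepted steps have $\alpha_n>0$, so they double the radius.

Let $\rho=\sigma/\tau$. By Lemma 3.2, a rejected step has $\|p\|<\rho\|r_n\|$, and hence $\|T_ns\|>(\tau-\sigma)\delta$. Since $\|T_n\|\le2\|T\|$, all radii, including $\Delta_0$, are at least $(\tau-\sigma)\delta/(4\|T\|)$. Every run of consecutive acceptances, or of consecutive rejections, therefore has length $O(|\log\delta|)$.

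After the rejection of $s$, the vector $s/2$ is feasible for the next trial step. The predicted residual of that step is thus at most $(1+\rho)\|r_n\|/2$. If the step is accepted, (3.2) gives
$$\|r_{n+1}\|\le\tfrac12(1+\rho+\eta)\|r_n\|\le\tfrac14(3+\rho)\|r_n\|$$
for small $\eta_0$. As the residuals never increase, there are only $O(|\log\delta|)$ runs. $\square$

**Remark 5.1.** The test can also be combined with Marquardt's update. Start with $\alpha=\|T_0\|^2$, divide $\alpha$ by ten after an acceptance, and multiply it by ten after a rejection. A trial step has length at most $\|r_n\|/(2\sqrt\alpha)$, and $\|r_{n+1}\|^2/\alpha_n\le CE_0$ by (3.7). So we may take $\bar\Delta=C\|e_0\|$. If $\alpha\ge\rho\|T_n\|^2/(1-\rho)$, then $\|p\|\ge\rho\|r_n\|$ and the step is accepted. The parameters are therefore bounded, and the error estimates apply when $C_R\|e_0\|$ is small.

**6. The counterexamples.**

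*Proof of Theorem* 2.1. Let $\varepsilon\le1/10$. Choose $f=f_1+f_2$ with
$$f_1\in\overline{\mathcal R(A)}\setminus\mathcal R(A),\qquad f_2\perp\mathcal R(A),\qquad\|f_1\|\le\varepsilon\|f_2\|,\qquad\|f\|=\varepsilon.$$
Then $F'(x)=S_xA$ with $S_x=I+\langle Ax,\cdot\rangle f$. On $\mathcal B=\{\|Ax\|<1\}$ we have $\|S_x-I\|\le\varepsilon$. So (2.1) holds with $R(x,\tilde x)=S_xS_{\tilde x}^{-1}$ and $C_R=2\varepsilon$. Moreover, on $\mathcal B$,
$$(1-\varepsilon)\|A(x-\tilde x)\|\le\|F(x)-F(\tilde x)\|\le(1+\varepsilon)\|A(x-\tilde x)\|. \tag{6.1}$$

Suppose that $x_n\in\mathcal B$, $x_n\neq x^\dagger$ and $\|r_n\|\le\|r_0\|$, and note that $\|r_0\|\le0.275$. Let $s$ be any Levenberg-Marquardt step. By (6.1) and (3.1),
$$\|Ae_n\|,\ \|As\|\le\frac{\|r_n\|}{1-\varepsilon}\le\frac13, \tag{6.2}$$
so $x_n+s\in\mathcal B$. Put
$$\xi=Ax_n,\qquad\zeta=A(e_n+s),\qquad D=\tfrac12\|Ae_n\|^2>0,\qquad c=D-\langle\xi,\zeta\rangle.$$
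Because $F$ is quadratic,
$$r_n=T_ne_n-Df,\qquad p=\zeta-cf,\qquad\ell=\tfrac12\|As\|^2f. \tag{6.3}$$

We first show that $\alpha>0$. If $\alpha=0$, then $A^*(p+\langle f,p\rangle\xi)=0$. Projecting onto $\overline{\mathcal R(A)}$ gives
$$\zeta-cf_1+\langle f,p\rangle\xi=0.$$
Since $\zeta$ and $\xi$ belong to $\mathcal R(A)$ and $f_1$ does not, $c=0$. Then $\zeta=-\langle f,\zeta\rangle\xi$, which forces $\zeta=0$ and hence $D=0$, a contradiction. Thus every trial step has length exactly $\Delta$.

Next we show that every step passes the tests. By (6.3) and (3.1),
$$\big|\|p+\ell\|^2-\|p\|^2\big|\le\|\ell\|\le\varepsilon\|T_ns\|^2\le\varepsilon\big(\|r_n\|^2-\|p\|^2\big).$$
So the ratio in (2.6) is at least $1-\varepsilon$, and the residual decreases strictly.

The decomposition $p=(\zeta-cf_1)-cf_2$ is orthogonal, which gives $|c|\,\|f_2\|\le\|p\|$. Consequently
$$\|\zeta\|\le(1+\varepsilon)\|p\|,\qquad\varepsilon D\le\varepsilon|c|+\varepsilon\|\zeta\|\le(1+\varepsilon)^2\|p\|.$$
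By (6.1) and (6.2), $\|As\|\le\frac{1+\varepsilon}{1-\varepsilon}\|Ae_n\|$. We conclude that
$$\|\ell\|\le\frac{(1+\varepsilon)^4}{(1-\varepsilon)^2}\|p\|,\qquad\|\ell\|\le\varepsilon\|r_n\|,\qquad\|p+\ell\|\le(1+\varepsilon)^2\|p\|. \tag{6.4}$$
For small $\varepsilon$, the first inequality gives (2.7) when $a=1$ and $\theta>1$. When $a<1$, the first two inequalities give $\|\ell\|\le2^a\varepsilon^{1-a}\|p\|^a\|r_n\|^{1-a}$, and (2.7) holds again.

By induction, as long as $x_n\ne x^\dagger$, all steps are accepted and their lengths $\Delta_n$ are nondecreasing. In particular, the iterates do not converge.

To see that $r_n\to0$, put $t_n=\min\{1,\Delta_n/\|e_n\|\}$. Since $\|Df\|\le\|r_n\|/2$, comparing $s_n$ with $-t_ne_n$ gives $\|p_n\|\le(1-t_n/2)\|r_n\|$. The bound for the ratio then yields
$$\|r_{n+1}\|^2\le(1-t_n/4)\|r_n\|^2.$$
From $\|e_n\|\le\|e_0\|+n\Delta_n$ we get $\sum_nt_n=\infty$. This proves (i).

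If $\Delta_{n+1}=2\Delta_n$, the numbers $d_n=\Delta_n-\|e_n\|$ are nondecreasing, and $\|e_{n+1}\|\ge d_n$. If $d_n\to\infty$, this inequality gives (ii). If $d_n$ is bounded, then $\|e_n\|=\Delta_n-d_n\to\infty$, and (ii) holds again.

For (iii), let $\delta=\|r_n\|/\tau$ and $(1+\varepsilon)^2\le\tau/\sigma$. By the last inequality in (6.4), $\|p_k\|\ge\sigma\delta$ for all $k<n$. So the safeguard rejects no step, and (2.9) first holds at $x_n$.

Finally, all steps lie in $\mathcal R(A^*)$, so no $e_n$ vanishes if $e_0\notin\mathcal R(A^*)$. If the radius is doubled and $\Delta_0>\|e_0\|$, then $\|e_{n+1}\|\ge d_0>0$. $\square$

The failure of the ratio test is not peculiar to this family of operators.

**Proposition 6.1.** *Let* (2.1) *hold near $x^\dagger$, and let the data be exact. Consider a trust region method with the test* (2.6) *in which a failed test reduces the radius by at most a fixed factor. If the unconstrained linearized least squares problem is unsolvable at every iterate, then the iterates do not converge to $x^\dagger$.*

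*Proof.* Choose $\Delta_*>0$ such that (2.1) holds on the closed ball of radius $2\Delta_*$ about $x^\dagger$, and such that $\eta=C_R\Delta_*\le(1-\chi)/4$. Let $\|e_n\|,\|s\|\le\Delta_*$. With $t$ as in Lemma 3.1, that lemma and (3.2) give
$$\|r_n\|^2-\|p\|^2\ge\tfrac12t\|r_n\|^2,\qquad\big|\|p+\ell\|^2-\|p\|^2\big|\le3\|r_n\|\,\|\ell\|\le\tfrac32\eta t\|r_n\|^2.$$
So the step passes (2.6). If $x_n\to x^\dagger$, the radii are therefore bounded away from zero. By assumption every step has the length of the radius, which contradicts convergence. $\square$

**Example 6.2.** On $L^2(\mathbb R/2\pi\mathbb Z)$ let $H$ be the Gaussian blur that multiplies the $k$th Fourier coefficient by $e^{-k^2}$. Let $F(x)=\exp(-Hx)$, which models a blurred attenuation measurement. Since $H$ maps $L^2$ boundedly into $L^\infty$, condition (2.1) holds on every ball, with $R(x,\tilde x)$ the multiplication by $\exp(H(\tilde x-x))$.

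The derivative has dense range. A least squares solution $s$ at $x_n$ would therefore solve the linearized equation, which reads
$$\exp(He_n)=1-Hs.$$
Functions in $\mathcal R(H)$ extend to entire functions bounded by $Ce^{|z|^2/2}$. Hence $\operatorname{Re}(He_n)(z)\le C+|z|^2/2$ on $\mathbb C$, so $He_n$ is a polynomial. Being periodic, it is constant, and so is $e_n$.

Constants belong to $\mathcal R(H)$, and so do all steps with $\alpha>0$. If $e_0\notin\mathcal R(H)$, induction shows that the linearized problem is never solvable. By Proposition 6.1, the classical method with exact data then fails to converge to $x^\dagger$, for any initial radius. This includes every initial error that is not real analytic, however small it is.

*Proof of Theorem* 2.3 (ii). The idea is to let many linearization errors accumulate in the same singular direction. One additional coordinate tells the operator which step is being taken.

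Put
$$t_0=\tfrac12,\qquad\alpha_n=t_n^2,\qquad t_{n+1}=\frac{\alpha_nt_n}{1+\alpha_n}.$$
Then $t_{n+1}\le t_n/4$ and $\alpha_{n+1}\le\alpha_n/16$, so
$$\prod_{k=0}^n\frac{\alpha_k}{\alpha_k+\alpha_n}\ge\tfrac12e^{-1/15}>\tfrac13. \tag{6.5}$$
Choose $0=N_0<N_1<\cdots$ such that
$$W_j=\sum_{N_{j-1}\le n<N_j}\frac1{n+1}\ge j+\sum_{i<j}W_i.$$
Let $\mathcal X=\mathcal Y$ have the orthonormal basis $\phi$, $(\phi_n)_{n\ge0}$, $(\psi_j)_{j\ge1}$, and define
$$T\phi=\phi,\qquad T\phi_n=\sqrt{\alpha_n}\,\phi_n,\qquad T\psi_j=\sqrt{\alpha_{N_j-1}}\,\psi_j.$$

For $0<\varepsilon\le1$ and $N_{j-1}\le n<N_j$ let $g_n=\varepsilon\alpha_n\psi_j/(n+1)$. Define $G:\mathbb R\to\mathcal Y$ by $G=0$ on $(-\infty,0]$, by $G=g_0$ on $[t_0,\infty)$, and in between by piecewise cubic interpolation of $G(t_n)=g_n$ and $G'(t_n)=0$. On $[t_{n+1},t_n]$,
$$\|G''\|\le\frac{6\|g_n-g_{n+1}\|}{(t_n-t_{n+1})^2}\le22\varepsilon.$$
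Thus $G$ is differentiable, and $G'$ has Lipschitz constant $22\varepsilon$. Put
$$F(x)=Tx+G(\langle x,\phi\rangle).$$
Since $G'\perp\phi$, condition (2.1) holds on $\mathcal X$ with $C_R=22\varepsilon$ and
$$R(x,\tilde x)=I+\langle\phi,\cdot\rangle\big(G'(\langle x,\phi\rangle)-G'(\langle\tilde x,\phi\rangle)\big).$$
Take $x^\dagger=0$, so that $F'(x^\dagger)=T=T^*$. Let $x_0=T\lambda_0$ with $\lambda_0=t_0\phi+\sum_n\phi_n/(n+1)$. Then (2.10) holds with $\nu=1/2$, and $\|\lambda_0\|<2$.

Run the iteration with exact data and the parameters $\alpha_n$. By induction, $\langle x_n,\phi\rangle=t_n$, $T_n=T$ and $x_n=T\lambda_n$, where
$$\lambda_{n+1}=\alpha_n(T^2+\alpha_nI)^{-1}\big(\lambda_n-g_n/\alpha_n\big). \tag{6.6}$$
In particular, $\|x_{n+1}\|\le\|x_n\|+\|g_n\|/(2\sqrt{\alpha_n})$, so $\|x_n\|\le3$ for all $n$. We may take $\bar\Delta=6$, and then $\eta=264\varepsilon$.

Furthermore, $p_n=Tx_{n+1}+g_n$ and $\ell_n=g_{n+1}-g_n$. By (6.5) and (6.6),
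$$\|p_n\|\ge\langle p_n,\phi_n\rangle\ge\frac{\alpha_n}{3(n+1)},\qquad\text{and so}\qquad\|\ell_n\|\le6\varepsilon\|p_n\|.$$
For small $\varepsilon$ all steps satisfy (2.7) with $a=1$. Proposition 3.3, applied to finitely many steps with a sufficiently small $\delta$, shows that the residuals decrease strictly.

Let $1+6\varepsilon\le\tau/\sigma$ and $\delta_j=\|r_{N_j}\|/\tau$. For $n<N_j$ we have
$$\|p_n\|\ge\frac{\|r_{n+1}\|}{1+6\varepsilon}\ge\sigma\delta_j.$$
With $y^{\delta_j}=y$, the iteration is therefore admissible and stops at $N=N_j$.

Write $\alpha=\alpha_{N_j-1}$. All contributions to the $\psi_j$-component in (6.6) have the same sign. By (6.5), $|\langle\lambda_N,\psi_j\rangle|\ge\varepsilon W_j/3$, and hence
$$\|e_N\|^2\ge\alpha\varepsilon^2W_j^2/9.$$
On the other hand, (6.6) gives
$$\|T^2\lambda_N\|\le\alpha\Big(\|\lambda_0\|+\varepsilon\sum_{i\le j}W_i\Big)\le\alpha(2+2\varepsilon W_j).$$
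Since $\|g_N\|\le\alpha$, we get $\tau\delta_j=\|r_N\|\le\alpha(3+2\varepsilon W_j)$. Thus
$$\frac{\|e_N\|^2}{\delta_j}\ge\frac{\tau\varepsilon^2W_j^2}{9(3+2\varepsilon W_j)}\longrightarrow\infty.$$
As $\|e_N\|\le3$, this also shows that $\delta_j\to0$. $\square$
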